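\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{sectsty}
\allsectionsfont{\sffamily\mdseries\upshape}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\MMD}{\mathrm{MMD}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Number of Reference Points Needed for Kernel Maximum Mean Discrepancy Between Groups of Data Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $C$ data sets, we ask how many weighted reference points are needed to preserve, to relative error $\eps$, the kernel maximum mean discrepancy between every two mixtures that together involve at most $s$ of the data sets. We prove that $O(C\sqrt{s\log(1/\eps)}/\eps)$ points suffice, with no assumption on the data or on the eigenvectors of the kernel, and with no factor of $\log C$. An example with the Gaussian kernel on the line shows that for large $C$ this is optimal, including the logarithm, when $\log(1/\eps)\le s\le\eps^{-2+\eta}$ for a fixed $\eta>0$. For fixed $s$ the logarithm disappears and the optimal number is of order $C/\eps$. The main tool is a decomposition of the sparse combinations of an arbitrary, possibly ill conditioned, family of vectors into a small family of clusters.
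\end{abstract}

\section{Introduction}

This paper determines how far the error of reference set maximum mean discrepancy (MMD) can be reduced when one reference set serves many data sets. The MMD \cite{gretton} for a random walk kernel is the average, over all data points, of the square of a witness function. Cheng, Cloninger and Coifman \cite{ccc} average over a small reference set $R$ instead. Cloninger \cite{cloninger} adds weights, and uses the quadrature inequality of \cite{ls} to bound the error for two data sets by terms that decay like $|R|^{-1/2}$. That bound assumes that the squared witness function has little high frequency energy.

The motivation given in \cite{cloninger} is a large collection $X_1,\dots,X_C$ of data sets, each summarized once by its values on $R$. Such a collection is often analyzed in groups. One pools several cases and several controls, permutes the group labels, or compares one data set with a mixture of others. We therefore ask for one weighted reference set that preserves, to relative error $\eps$, every comparison involving at most $s$ data sets. The reference set may depend on the data sets, but not on the groups or the mixture weights. For small $\eps$ and large $C$, the number of reference points needed in the worst case has the following order.
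\begin{center}
\begin{tabular}{ll}
\toprule
Data sets in a comparison & Reference points\\
\midrule
$s\ge2$ fixed & $C/\eps$\\
$\log(1/\eps)\le s\le \eps^{-2+\eta}$ & $C\sqrt{s\log(1/\eps)}/\eps$\\
$s\ge\eps^{-2}$ & $C/\eps^2$\\
\bottomrule
\end{tabular}
\end{center}
Thus the exponent in $|R|^{-1/2}$ improves to $-1$, and no further, for small groups. It cannot be improved at all once $s$ reaches $|R|/C$.

The last row is included for context. Its upper bound is the theorem of Batson, Spielman and Srivastava \cite{bss}, and lower bounds of this type are known for cut sparsifiers \cite{andoni}. For arbitrary data, $C/\eps^2$ is the best published bound that we know for any $s\ge2$; it is also the bound used for pairwise distances in \cite{nr}. A dependence of $1/\eps$ is known for graphical spectral sketches \cite{chu}. The closest such result, by Lau, Wang and Zhou \cite[Theorem 1.5]{lwz}, preserves the Laplacian form of an unweighted graph with $C$ vertices on $M\ge 3C$ given vectors, using $O(C\log^3C\sqrt{\log(M/C)}/\eps)$ edges. Any bound of this kind, applied to a net of the $s$-sparse vectors, pays at least a factor of order $\sqrt{s\log (C/s)}$, and so is worse than $C/\eps^2$ for large collections. Our problem is also one of universal discretization. There, far fewer than $C$ points suffice for uniformly bounded orthonormal or Riesz systems \cite{rv,dt}, but witness functions need not form such a system.

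The main difficulty is cancellation. Two mixtures can be much closer to each other than any two of their components are, so an accurate table of pairwise distances gives no relative accuracy for groups. We show that, up to a remainder of small trace, all such cancellation takes place inside a family of clusters whose number is linear in $C$.

Several ingredients come from elsewhere. Sparsification by repeated partial coloring is due to Reis and Rothvoss \cite{rr20}, and the removal of large covariance directions before coloring is used in \cite{bjm}. Our random subsets were suggested by the landmarks of Thorup and Zwick \cite{tz}. Our use of biased Fourier coefficients to find influential sets is in the spirit of Bourgain's appendix to \cite{friedgut}.

Section \ref{sec:bounds} derives the upper bound from a lemma on pointwise products, which is proved in Section \ref{sec:products}. Section \ref{sec:examples} gives the lower bound and the table above. We write $\lesssim$ for inequality up to an absolute constant.

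\section{Reference Set Bounds for Group MMD}\label{sec:bounds}

Let $X_1,\dots,X_C$ be nonempty finite data sets, with $C\ge2$. Let $Z$ be their disjoint union and $N=|Z|$. As in \cite{cloninger}, we use a random walk kernel
\[
K(x,x')=\sum_{z\in Z}k(x,z)k(z,x'),
\]
where $k$ is any symmetric real kernel. Let $\mu_i$ be the empirical distribution of $X_i$. A \emph{comparison of order $s$} is a difference $v\in\R^C$ of two probability vectors that has at most $s$ nonzero entries. We write $\MMD^2(v)$ for the squared MMD, with kernel $K$, between the two corresponding mixtures of the $\mu_i$. Comparing the unions of two groups of data sets is a special case. The witness functions are
\[
g_i(z)=\frac{\sqrt N}{|X_i|}\sum_{x\in X_i}k(x,z),\qquad g_v=\sum_{i=1}^Cv_ig_i .
\]

\begin{lemma}\label{lem:mmd}
$\MMD^2(v)=\frac1N\sum_{z\in Z}g_v(z)^2$.
\end{lemma}
\begin{proof}
With $\mu=\sum_iv_i\mu_i$, we have $\iint K\,d\mu\,d\mu=\sum_z\left(\int k(x,z)\,d\mu(x)\right)^2$.
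\end{proof}

A \emph{weighted reference set} is a set $R\subset Z$ with nonnegative weights $a$ that sum to one. Its statistic is
\[
\MMD_a^2(v)=\sum_{z\in R}a(z)g_v(z)^2 .
\]
We will construct $a$ by starting from uniform weights and repeatedly deleting a fixed fraction of the points. The cost of one deletion step is measured by
\[
\phi_s(t)=\frac1t\min\left\{s\sqrt{\log s},\ \sqrt{s\log t}\right\},
\]
where $t$ is the current number of points per data set.

\begin{lemma}\label{lem:step}
Let $x_1,\dots,x_C,w\in\R^m$, and suppose that $t=m/C\ge s\ge2$. There is $y\in[-1,1]^m$, orthogonal to $w$ and with at least $m/8$ entries equal to $-1$, such that
\[
\Big|\sum_{z=1}^my(z)u(z)^2\Big|\lesssim\phi_s(t)\sum_{z=1}^mu(z)^2
\]
for every linear combination $u$ of at most $s$ of the $x_i$.
\end{lemma}

The vectors $x_i$ are arbitrary and may be linearly dependent. We postpone the proof to Section \ref{sec:products} and deduce the main theorem.

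\begin{theorem}\label{thm:upper}
Let $r$ be an integer with $t=r/C\ge s\ge2$. For any $C$ data sets and any $k$, there is a weighted reference set with $|R|\le r$ such that
\[
\left|\MMD_a^2(v)-\MMD^2(v)\right|\lesssim\frac Cr\min\left\{s\sqrt{\log s},\ \sqrt{s\log\frac rC}\right\}\MMD^2(v)
\]
for all comparisons $v$ of order $s$ simultaneously.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:mmd}, the uniform weights on $Z$ have no error. Suppose the current weights $w$ have support of size $m>r$. Apply Lemma \ref{lem:step} on this support with $x_i(z)=\sqrt{w(z)}\,g_i(z)$, and put $w'(z)=w(z)(1+y(z))$. Then $w'$ is a probability vector with support of size at most $7m/8$. Taking $u=\sum_iv_ix_i$ gives
\[
|\MMD_{w'}^2(v)-\MMD_w^2(v)|\lesssim\phi_s(m/C)\,\MMD_w^2(v).
\]
Repeat until at most $r$ points remain. Number the steps $0,1,\dots$ from the last one backwards, so that step $i$ has $m/C\ge(8/7)^it$. Since $\phi_s(\lambda t)\le2\lambda^{-1/2}\phi_s(t)$ for $\lambda\ge1$, the relative errors $\delta_i$ of the steps satisfy $\sum_i\delta_i\lesssim\phi_s(t)\le1$. The total relative error is at most $\prod_i(1+\delta_i)-1\lesssim\phi_s(t)$.
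\end{proof}

The construction never sees the group labels, so the same $R$ and $a$ serve the observed grouping and all of its permutations. It does use the functions $g_i$ on all of $Z$. In this respect it has more information than the scheme of \cite{cloninger}, which does not use the assignment of points to data sets. The lower bound of Section \ref{sec:examples} applies to both.

\section{Clusters and Concentration of Pointwise Products}\label{sec:products}

We now prove Lemma \ref{lem:step}. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm. The diagonal matrix with diagonal $y$ is $M_y$. For $T\subset\{1,\dots,C\}$, let $P_T$ be the orthogonal projection of $\R^m$ onto $W_T=\operatorname{span}\{x_i:i\in T\}$, and let $P=P_{\{1,\dots,C\}}$. We must make $u^\top M_yu$ small for every unit vector $u\in W_T$ with $|T|\le s$.

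We use three known results.
\begin{enumerate}
\item[(F1)] \emph{Gaussian correlation} \cite{royen,lm}. If $\gamma$ is a centered Gaussian measure on $\R^m$ and $\mathcal B_1,\mathcal B_2,\dots$ are closed symmetric convex sets, then $\gamma(\bigcap_i\mathcal B_i)\ge\prod_i\gamma(\mathcal B_i)$.
\item[(F2)] \emph{Partial coloring} \cite[Theorem 6]{rr23}. There is an absolute constant $c_1$ with the following property. If $\mathcal B\subset\R^m$ is symmetric and convex with standard Gaussian measure at least $e^{-m}$, and $H$ is a subspace of dimension at least $m/2$, then some $y\in c_1\mathcal B\cap H\cap[-1,1]^m$ has at least $m/4$ entries equal to $\pm1$.
\item[(F3)] \emph{The Chevet--Gordon inequality and Gaussian concentration} \cite[Section 10]{hmt}. If $\mathcal G$ has independent standard Gaussian entries, then $\E\|U\mathcal GV\|\le\|U\|\|V\|_\HS+\|U\|_\HS\|V\|$. A $\xi$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\lambda\xi$ with probability at most $e^{-\lambda^2/2}$.
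\end{enumerate}

\subsection{Clusters}

Let $S\subset\{1,\dots,C\}$ contain each index independently with probability $p$. For a function $h$ of $S$ with values in a Hilbert space, define
\[
\partial_Jh=\E\Big[h(S)\prod_{i\in J}\Big(\frac{\mathbf 1_{i\in S}}p-1\Big)\Big].
\]
These coefficients satisfy
\begin{equation}\label{eq:fourier}
\E h(S\cup G)=\sum_{J\subset G}\partial_Jh,\qquad\sum_Jp^{|J|}\|\partial_Jh\|^2\le\E\|h(S)\|^2 .
\end{equation}
The identity follows by expanding $\E h(S\cup G)=\E[h(S)\prod_{i\in G}\mathbf 1_{i\in S}/p]$. The inequality is Bessel's, since the products defining $\partial_Jh$ are orthogonal and have second moments at most $p^{-|J|}$.

Now set
\[
A_T=\E P_{S\cup T},\qquad Q_F(S)=P_{S\cup F}-P_S,\qquad D_{F,J}=\partial_JQ_F,\qquad V_F=D_{F,\emptyset}=A_F-A_\emptyset .
\]
We have $0\preceq A_\emptyset\preceq A_T\preceq P$ and $\tr A_\emptyset\le pC$, and $A_Tu=u$ for $u\in W_T$. The matrix $Q_F(S)$ is an orthogonal projection of rank at most $|F|$. Hence
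\begin{equation}\label{eq:VF}
0\preceq V_F\preceq P,\qquad\tr V_F\le|F|,\qquad\sum_Jp^{|J|}\|D_{F,J}\|_\HS^2\le|F| .
\end{equation}
Although there are $\binom Cs$ sets of size $s$, the next lemma builds all of the matrices $A_T-A_\emptyset$, up to a small error, from a number of pieces that is linear in $C$.

\begin{lemma}\label{lem:clusters}
Let $0<p\le1/(4s^2)$. There is a family of nonempty sets of size at most $s$, called clusters, with
\begin{equation}\label{eq:count}
\sum_{F\text{ a cluster}}p^{4|F|}\le2Cp^4,
\end{equation}
such that every nonempty $T$ with $|T|\le s$ has a partition into clusters $F_1,\dots,F_\nu$ with the following properties, where $G_i=F_{i+1}\cup\dots\cup F_\nu$.
\begin{enumerate}
\item[(a)] $A_T-A_\emptyset=\sum_i\sum_{J\subset G_i}D_{F_i,J}$, and $\|D_{F_i,J}\|_\HS\le p^{|J|}$ for all nonempty $J\subset G_i$.
\item[(b)] $\|\sum_iV_{F_i}\|\le2$.
\item[(c)] $\sum_zV_{F_i}(z,z)V_{F_{i'}}(z,z)\le2sp$ whenever $i\ne i'$.
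\end{enumerate}
\end{lemma}

\begin{proof}
For $|F|\le s$, let $\psi_F(S)=\sum_zV_F(z,z)P_S(z,z)$, which lies in $[0,s]$. Say that a nonempty set $J$ disjoint from $F$ is \emph{attached} to $F$ if $\|D_{F,J}\|_\HS>p^{|J|}$ or $|\partial_J\psi_F|>p^{|J|}$. By \eqref{eq:fourier} and \eqref{eq:VF}, the sum of $p^{3|J|}$ over the attached sets is at most $s+s^2$. So
\[
\sum_{J\text{ attached to }F}p^{4|J|}\le2s^2p\le\tfrac12 .
\]
Define the clusters recursively. Every singleton is a cluster. If $F$ is a cluster, $J$ is attached to $F$, and $|F\cup J|\le s$, then $F\cup J$ is a cluster. The clusters obtained by $n$ attachments contribute at most $Cp^42^{-n}$ to the sum in \eqref{eq:count}, which proves that bound.

Given $T$, put $G_0=T$. While $G_{i-1}$ is nonempty, let $F_i$ be maximal among the clusters contained in $G_{i-1}$, and put $G_i=G_{i-1}\setminus F_i$. By maximality, no subset of $G_i$ is attached to $F_i$. By \eqref{eq:fourier},
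\[
A_{G_{i-1}}-A_{G_i}=\E Q_{F_i}(S\cup G_i)=\sum_{J\subset G_i}D_{F_i,J},
\]
and summing over $i$ gives (a). Since $(1+p)^s-1\le2sp$, the terms of (a) with $J\ne\emptyset$ have total norm at most $2s^2p\le1$. Together with $\|A_T-A_\emptyset\|\le1$, this gives (b). Finally, if $i<i'$ then $F_{i'}\subset G_i$, and the sum in (c) equals
\[
\E\psi_{F_i}(S\cup F_{i'})-\E\psi_{F_i}(S)=\sum_{\emptyset\ne J\subset F_{i'}}\partial_J\psi_{F_i}\le2sp . \qedhere
\]
\end{proof}

\subsection{An exact expansion}

For $u\in W_T$, Lemma \ref{lem:clusters} expands $u-A_\emptyset u$. We handle the remainder $A_\emptyset u$ by applying the lemma again with smaller probabilities. Fix
\begin{equation}\label{eq:p}
0<p\le c_0s^{-16},
\end{equation}
where $c_0$ is a sufficiently small absolute constant. The value of $p$ will be chosen at the end. For $j\ge0$, \emph{level $j$} refers to the construction above with probability $p_j=p^{j+1}$, and its matrices carry a superscript $(j)$. Define
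\[
\Gamma_0=P,\qquad\Gamma_{j+1}=\Gamma_jA_\emptyset^{(j)} .
\]
Then $\|\Gamma_j\|\le1$ and $\|\Gamma_j\|_\HS^2\le p^jC$, because $\|A_\emptyset^{(j)}\|_\HS^2\le\tr A_\emptyset^{(j)}\le p^{j+1}C$. In particular $\Gamma_j\to0$, so for $u\in W_T$,
\begin{equation}\label{eq:telescope}
u=\sum_{j\ge0}(\Gamma_j-\Gamma_{j+1})u=\sum_{j\ge0}\Gamma_j\big(A_T^{(j)}-A_\emptyset^{(j)}\big)u .
\end{equation}

An \emph{atom} is a triple $\alpha=(j,F,J)$, where $F$ is a cluster of level $j$, and either $J=\emptyset$ or $\|D^{(j)}_{F,J}\|_\HS\le p_j^{|J|}$. It is a \emph{main} atom if $j=0$ and $J=\emptyset$. To each atom we associate two matrices, a weight and a size:
\[
D_\alpha=\begin{cases}(V_F^{(j)})^{1/2},&J=\emptyset,\\ D^{(j)}_{F,J},&J\ne\emptyset,\end{cases}
\qquad B_\alpha=\Gamma_jD_\alpha,\qquad\omega_\alpha=p_j^{4|F|+|J|},\qquad\kappa_\alpha=p^{j/4}p_j^{|J|}.
\]
A main atom has $B_\alpha=(V_F^{(0)})^{1/2}$ and $\kappa_\alpha=1$. Every other atom has $\kappa_\alpha\le p^{1/4}$. From the definitions, \eqref{eq:VF} and \eqref{eq:count},
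\begin{equation}\label{eq:atoms}
\|D_\alpha\|_\HS\le\sqrt s\,p_j^{|J|},\qquad\omega_\alpha\ge p^{4s}\kappa_\alpha^{16s},\qquad\sum_\alpha\omega_\alpha\|B_\alpha\|_\HS^2\le\sum_{j\ge0}2s\cdot2Cp_j^4\le C .
\end{equation}

Let $u\in W_T$ be a unit vector, with $|T|\le s$. Inserting Lemma \ref{lem:clusters}(a) at every level of \eqref{eq:telescope} gives a set $\mathcal A(T)$ of atoms and an absolutely convergent expansion
\begin{equation}\label{eq:expansion}
u=\sum_{\alpha\in\mathcal A(T)}B_\alpha u_\alpha,\qquad|u_\alpha|\le1 .
\end{equation}
Here $u_\alpha=D_\alpha u$ if $J=\emptyset$, and $u_\alpha=u$ otherwise. The main atoms in $\mathcal A(T)$ correspond to the level $0$ partition of $T$, so there are at most $s$ of them. By Lemma \ref{lem:clusters}(b),
\begin{equation}\label{eq:main}
\sum_{\alpha\in\mathcal A(T)\text{ main}}|u_\alpha|^2\le2 .
\end{equation}
At each level there are at most $s$ clusters, and for each of them $J$ ranges over subsets of $T$. So by \eqref{eq:p},
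\begin{equation}\label{eq:minor}
\begin{split}
\sum_{\alpha\in\mathcal A(T)\text{ not main}}\sqrt{\kappa_\alpha}&\le s\big((1+\sqrt p)^s-1\big)+s(1+\sqrt p)^s\sum_{j\ge1}p^{j/8}\\
&\le2s^2\sqrt p+4sp^{1/8}\le\frac1s .
\end{split}
\end{equation}
By \eqref{eq:expansion}, it remains to control the matrices
\[
Y_{\alpha\beta}(y)=B_\alpha^\top M_yB_\beta .
\]
Their entries are the inner products of $y$ with pointwise products of columns of $B_\alpha$ and $B_\beta$. They do not depend on $T$.

\subsection{A subspace of small variance}

Let $e_1,\dots,e_m$ be the standard basis, and put
\[
\ell(z)=\sum_{j\ge0}p^{-j/2}|\Gamma_j^\top e_z|^2+\sum_\alpha\omega_\alpha|B_\alpha^\top e_z|^2 .
\]
Then $\sum_z\ell(z)\le3C$, so the set $Z_0=\{z:\ell(z)\le24/t\}$ has at least $7m/8$ elements. On vectors supported in $Z_0$, consider the linear map
\[
Ly=\big(p^{-(j+l)/4}\,\Gamma_j^\top M_y\Gamma_l\big)_{j,l\ge0},
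\]
with values in the Hilbert sum of the spaces of matrices with norm $\|\cdot\|_\HS$. For $z\in Z_0$ the norm of $Le_z$ is at most $\ell(z)\le24/t$. Thus the squared singular values of $L$ sum to at most $m(24/t)^2$, and fewer than $m/8$ of the singular values exceed
\[
\xi=70/t .
\]
Discard the corresponding singular directions and intersect with $w^\perp$. This gives a subspace $H$ of dimension at least $3m/4-1\ge m/2$, consisting of vectors supported in $Z_0$, on which
\begin{equation}\label{eq:lip}
\|\Gamma_j^\top M_y\Gamma_l\|_\HS\le\xi p^{(j+l)/4}|y|\qquad\text{for all }j,l\ge0 .
\end{equation}

Let $y$ be a standard Gaussian vector in $H$, and let $\sigma_{\alpha\beta}^2=\E\|Y_{\alpha\beta}(y)\|_\HS^2$. Restricting a linear map to a subspace does not increase its Hilbert--Schmidt norm, so
\begin{equation}\label{eq:varsum}
\sigma_{\alpha\beta}^2\le\sum_{z\in Z_0}|B_\alpha^\top e_z|^2|B_\beta^\top e_z|^2,\qquad\sum_{\alpha,\beta}\omega_\alpha\omega_\beta\sigma_{\alpha\beta}^2\le\sum_{z\in Z_0}\ell(z)^2\le\frac{m\xi^2}8 .
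\end{equation}

By \eqref{eq:lip}, the covariance of $\Gamma_j^\top M_y\Gamma_l$ is dominated by that of $\xi p^{(j+l)/4}\mathcal G$. The latter matrix is therefore distributed as the former plus an independent centered Gaussian matrix. By Jensen's inequality, it gives every convex function at least as large an expectation. Since $\E\|D_\alpha\mathcal GD_\beta\|_\HS^2=\|D_\alpha\|_\HS^2\|D_\beta\|_\HS^2$, we obtain from \eqref{eq:atoms} that
\begin{equation}\label{eq:var}
\sigma_{\alpha\beta}\le s\xi\kappa_\alpha\kappa_\beta .
\end{equation}
For main atoms with clusters $F$ and $F'$, the same comparison with (F3) and \eqref{eq:VF} gives
\begin{equation}\label{eq:chevet}
\E\|Y_{\alpha\beta}(y)\|\le\xi\big(\sqrt{|F|}+\sqrt{|F'|}\big).
\end{equation}

\subsection{Controlling all products at once}

Put $\kappa_{\alpha\beta}=\min\{\kappa_\alpha\kappa_\beta,p^{1/4}\}$. Call the pair $(\alpha,\beta)$ \emph{weak} if $\sigma_{\alpha\beta}\le s\xi\kappa_{\alpha\beta}$, and \emph{strong} otherwise. By \eqref{eq:var}, both atoms of a strong pair are main. With $F,F'$ denoting the clusters of $\alpha,\beta$, define
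\[
\theta_{\alpha\beta}=\begin{cases}\xi\sqrt{\kappa_{\alpha\beta}}&\text{for a weak pair},\\[2pt] 6\xi\sqrt{(|F|+|F'|)\log(1/p)}&\text{for a strong pair},\end{cases}
\]
and let
\[
\mathcal B=\{y\in H:\|Y_{\alpha\beta}(y)\|\le\theta_{\alpha\beta}\text{ for all }\alpha,\beta\}.
\]

\begin{lemma}\label{lem:measure}
The set $\mathcal B$ has standard Gaussian measure at least $e^{-m}$ in $H$.
\end{lemma}

\begin{proof}
Fix a pair and drop the subscripts $\alpha\beta$. Let $\pi$ be the probability that $\|Y\|>\theta$. We claim that
\begin{equation}\label{eq:pi}
\pi\le\tfrac12\qquad\text{and}\qquad\pi\le2\omega_\alpha\omega_\beta\,\sigma^2/\xi^2 .
\end{equation}
We may assume $\sigma>0$. The variable $\|Y\|_\HS^2/\sigma^2$ is a convex combination of squares of standard Gaussians. By Jensen's inequality,
\[
\E\|Y\|_\HS^4\le3\sigma^4,\qquad\E\exp\big(\|Y\|_\HS^2/(4\sigma^2)\big)\le\sqrt2 .
\]
In particular $\pi\le3\sigma^4/\theta^4$.

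Suppose the pair is weak, and write $\kappa=\kappa_{\alpha\beta}$. By \eqref{eq:p}, $s^3\le\kappa^{-3/4}$ and $\kappa\le c_0^{1/4}$. For small $c_0$ this implies $1/\kappa\ge400s^3\log(1/\kappa)$. Also $\omega_\alpha\omega_\beta\ge\kappa^{48s}$ by \eqref{eq:atoms}. The exponential moment now gives
\[
\pi\le\sqrt2\exp\Big(-\frac1{4s^2\kappa}\Big)\le\kappa^{98s}\le(\omega_\alpha\omega_\beta\kappa)^2\le\tfrac12 .
\]
The geometric mean of the bounds $(\omega_\alpha\omega_\beta\kappa)^2$ and $3\sigma^4/(\xi^4\kappa^2)$ gives the second part of \eqref{eq:pi}.

Suppose the pair is strong. The function $y\mapsto\|Y(y)\|$ is $\xi$-Lipschitz on $H$ by \eqref{eq:lip}. Use \eqref{eq:chevet} and (F3) with $\lambda=4\sqrt{(|F|+|F'|)\log(1/p)}$ to get
\[
\pi\le p^{8(|F|+|F'|)}=(\omega_\alpha\omega_\beta)^2\le\tfrac12 .
\]
Since $\theta\ge\xi$, a geometric mean again gives \eqref{eq:pi}.

By \eqref{eq:varsum} and \eqref{eq:pi}, $\sum_{\alpha,\beta}\pi_{\alpha\beta}\le m/4$. Each condition defining $\mathcal B$ is closed, symmetric and convex. By (F1), the measure of $\mathcal B$ is at least $\prod(1-\pi_{\alpha\beta})\ge\exp(-2\sum\pi_{\alpha\beta})\ge e^{-m}$.
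\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Let $y\in\mathcal B$, and let $u\in W_T$ be a unit vector with $|T|\le s$. By \eqref{eq:expansion},
\[
|u^\top M_yu|\le\sum_{\alpha,\beta\in\mathcal A(T)}\theta_{\alpha\beta}|u_\alpha||u_\beta| .
\]
By \eqref{eq:minor}, the pairs in which some atom is not main contribute at most $\xi(2+s^{-2})\le3\xi$. The weak pairs of main atoms contribute at most $s^2\xi p^{1/8}\le\xi$. For the strong pairs we consider two choices of $p$. Let $F_1,\dots,F_\nu$ be the level $0$ partition of $T$.

First take $p=c_0s^{-16}$. We have $\sum_{i,i'}(|F_i|+|F_{i'}|)\le2s^2$. By Cauchy--Schwarz and \eqref{eq:main}, the strong pairs contribute at most
\[
12\xi\sqrt{2s^2\log(1/p)}\lesssim\frac{s\sqrt{\log s}}t .
\]

Next take $p=c_0t^{-16}$, which satisfies \eqref{eq:p} because $t\ge s$. For distinct main atoms of $\mathcal A(T)$, Lemma \ref{lem:clusters}(c) and \eqref{eq:varsum} give $\sigma_{\alpha\beta}^2\le2sp\le s^2\xi^2\sqrt p$. Such a pair is weak, so only the pairs $(\alpha,\alpha)$ can be strong. By \eqref{eq:main} they contribute at most
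\[
12\xi\sqrt{2s\log(1/p)}\lesssim\frac{\sqrt{s\log t}}t .
\]

With the better choice of $p$, which depends only on $s$ and $t$, we have $|u^\top M_yu|\lesssim\phi_s(t)$ for all such $y$ and $u$. By Lemma \ref{lem:measure}, we can apply (F2) to the cylinder $\mathcal B+H^\perp$ and the subspace $H$. This gives $y\in c_1\mathcal B\cap[-1,1]^m$ with at least $m/4$ entries equal to $\pm1$. Since $H\subset w^\perp$, either $y$ or $-y$ has all the required properties.
\end{proof}

\section{Examples and Optimality}\label{sec:examples}

We now bound the error from below for every choice of reference points and weights, however they are computed.

\subsection{Rows and columns of a grid}

The data sets in the example are the rows and columns of square grids of sites. A small reference set misses many sites of some grid, and we find a group of rows and a group of columns on which the resulting errors add up. The random sign argument is a version of the classical one for unbalancing lights \cite{as}.

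\begin{theorem}\label{thm:lower}
Let $r$ be an integer, let $t=r/C$, and suppose that $2\le s\le t\le C/100$. Let $k(x,z)=e^{-|x-z|^2}$. There are $C$ data sets of equal size in $\R$ such that every weighted reference set with $|R|\le r$ satisfies
\[
\frac{|\MMD_a^2(v)-\MMD^2(v)|}{\MMD^2(v)}\gtrsim\frac1t\min\left\{s,\ \sqrt{s\log\frac{et}s}\right\}
\]
for some comparison $v$ between the unions of two disjoint groups of at most $s/2$ data sets each.
\end{theorem}

\begin{proof}
Let $b=\lceil40t\rceil$, so that $2b\le C$, and let $h_0=\lfloor s/2\rfloor$. Take $\lfloor C/(2b)\rfloor$ disjoint $b\times b$ grids of sites. Each row and each column defines a data set, with one point at each of its $b$ sites. Give each of the remaining data sets $b$ sites of its own. Place all sites at distinct integer multiples of a large number $\Delta$.

We only compare a set $I$ of rows with a set $J$ of columns of the same grid, where $1\le|I|=|J|=h\le h_0$. As $\Delta\to\infty$, the kernel tends to the indicator that two points share a site. For this limiting kernel the witness function vanishes outside the grid, and at site $(i,j)$ it equals
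\[
\frac{\sqrt N}{bh}\big(\mathbf 1_I(i)-\mathbf 1_J(j)\big).
\]
These finitely many comparisons have positive limiting MMD. Their relative errors therefore converge uniformly over all probability vectors $a$, and it suffices to prove the bound for the limiting kernel.

Fix a weighted reference set, and let $\delta$ be its largest relative error on these comparisons. The grids contain at least $Cb/4\ge2r$ sites, so in some grid at least half of the sites carry no reference point. In this grid, let $a_{ij}$ be the total weight of the two points at site $(i,j)$, and put $E_{ij}=Na_{ij}/2-1$. At least half of the entries of $E$ equal $-1$.

Let $\rho_i$ and $\tau_j$ be the row and column sums of $E$, and let $E(I,J)$ be its sum over $I\times J$. Since $\sum_{i,j}(\mathbf 1_I(i)-\mathbf 1_J(j))^2=2h(b-h)$, the definition of $\delta$ gives
\begin{equation}\label{eq:grid}
\Big|\sum_{i\in I}\rho_i+\sum_{j\in J}\tau_j-2E(I,J)\Big|\le2hb\delta .
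\end{equation}
Take $h=1$ and let $\Sigma=\sum_{i,j}E_{ij}$. Summing over all $i,j$ gives $(2b-2)|\Sigma|\le2b^3\delta$, so $|\Sigma|\le2b^2\delta$. Summing over $j$ alone gives $|(b-2)\rho_i+\Sigma|\le2b^2\delta$. Hence $|\rho_i|\le5b\delta$, and likewise $|\tau_j|\le5b\delta$. Now \eqref{eq:grid} gives $|E(I,J)|\le6hb\delta$ when $|I|=|J|=h\le h_0$. Averaging over the subsets of $J$ of size $|I|$, we conclude that
\begin{equation}\label{eq:rect}
|E(I,J)|\le6h_0b\delta\qquad\text{whenever }|I|\le|J|=h_0 .
\end{equation}

It remains to find a large rectangle sum. Choose a set $I_0$ of $h_0$ rows in which at least half of the entries equal $-1$. At least $b/3$ columns then have at least $h_0/4$ such entries in $I_0$. Let
\[
q=\min\big\{\lceil h_0/4\rceil,\ \lfloor\log_{11}(13t/s)\rfloor\big\}\ge1,
\]
and let $\zeta_i$, $i\in I_0$, be independent random signs.

Fix one of these columns $j$. Split its entries equal to $-1$ in $I_0$ into $q$ parts, each of size at least $h_0/(8q)$. By the Paley--Zygmund inequality and symmetry, a sum of $d$ random signs is at least $\sqrt d/2$ with probability at least $3/32>1/11$. The signed sum of the other entries of the column in $I_0$ is independent of these parts, and is nonnegative with probability at least $1/2$. Thus, with probability at least $11^{-q}/2$,
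\begin{equation}\label{eq:column}
\sum_{i\in I_0}\zeta_iE_{ij}\ge\frac q2\sqrt{\frac{h_0}{8q}}\ge\frac{\sqrt{h_0q}}6 .
\end{equation}

The expected number of columns satisfying \eqref{eq:column} is at least $11^{-q}b/6\ge40s/78\ge h_0$. So for some choice of signs, \eqref{eq:column} holds on a set $J$ of $h_0$ columns. Splitting $I_0$ into $I_+$ and $I_-$ according to the signs and using \eqref{eq:rect},
\[
\frac{h_0\sqrt{h_0q}}6\le E(I_+,J)-E(I_-,J)\le12h_0b\delta .
\]
Hence $\delta\ge\sqrt{h_0q}/(72b)$. Since $h_0\gtrsim s$, $q\gtrsim\min\{s,\log(et/s)\}$ and $b\lesssim t$, the theorem follows.
\end{proof}

Repeating every point the same number of times does not change the relative errors that can be achieved, so the data sets can be made arbitrarily large. A restriction of the form $t\lesssim C$ is necessary. By Carath\'eodory's theorem, $\binom{C+1}2+1$ weighted points reproduce the averages of all products $g_ig_j$, and hence every comparison exactly.

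\subsection{The optimal number of reference points}

Let $r^*(C,s,\eps)$ be the least $r$ such that any $C$ data sets, with any $k$, have a weighted reference set of at most $r$ points with relative error at most $\eps$ on all comparisons of order $s$.

\begin{corollary}
Suppose $C\ge100\eps^{-2}$. The following hold for sufficiently small $\eps$, with constants and thresholds that depend only on $s$ in (i), only on $\eta>0$ in (ii), and are absolute in (iii).
\begin{enumerate}
\item[(i)] For fixed $s\ge2$, $r^*(C,s,\eps)\asymp C/\eps$.
\item[(ii)] For $\log(1/\eps)\le s\le\eps^{-2+\eta}$, $r^*(C,s,\eps)\asymp C\sqrt{s\log(1/\eps)}/\eps$.
\item[(iii)] For $s\ge\eps^{-2}$, $r^*(C,s,\eps)\asymp C/\eps^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\lambda>0$ be a constant. Up to rounding $r=tC$ to an integer, take $t=\lambda/\eps$ in (i) and $t=\lambda\sqrt{s\log(1/\eps)}/\eps$ in (ii). For small $\eps$ we have $s\le t\le\eps^{-2}\le C/100$. In (ii) we also have $t/s\ge\lambda\eps^{-\eta/2}$, so $\log t$ and $\log(et/s)$ are both comparable to $\log(1/\eps)$. In each case the bounds of Theorems \ref{thm:upper} and \ref{thm:lower} are then comparable to $\eps/\lambda$. A large $\lambda$ gives the upper bound on $r^*$, and a small $\lambda$ gives the lower bound.

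For the lower bound in (iii), apply Theorem \ref{thm:lower} with $t=\lambda\eps^{-2}$ for a small $\lambda$, and with order $\lfloor t\rfloor\le s$. For the upper bound we use \cite{bss}: any $d$-dimensional space of functions on $Z$ has nonnegative weights on $O(d/\eps^2)$ points that reproduce $\frac1N\sum_zg(z)^2$ within a factor $1\pm\eps/3$ for every $g$ in the space. Apply this to the span of $1,g_1,\dots,g_C$, and normalize the weights to sum to one.
\end{proof}

\section{Conclusions}

A number of reference points linear in the number of data sets preserves all comparisons between small groups, with error decaying essentially like $1/|R|$. No assumption on products of eigenvectors is needed. The price of larger groups is a factor $\sqrt{s\log(1/\eps)}$, and this price must be paid even for the Gaussian kernel in one dimension.

Two gaps remain between Theorems \ref{thm:upper} and \ref{thm:lower}. For $s\le\log t$ they differ by a factor of order $\sqrt{\log s}$, and for $s=t^{1-o(1)}$ the upper bound has $\log t$ where the lower bound has $\log(et/s)$. Our results also concern only the size of the reference set. It would be useful to find a reference set of the same size without first evaluating the witness functions at every data point.

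\end{document}
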